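# A Simple Proof and a Correction of a Strong Convergence Theorem for a System of Equilibrium Problems, Fixed-Point Problems, and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the strong convergence theorem of Peng, Wu, and Yao for a viscosity scheme with a relaxed cocoercive, $\mu$-Lipschitz mapping in a Hilbert space. Under their hypotheses, the two step-size sequences have limits. If either limit is interior to the admissible interval, which covers all cases reached by the original argument, convergence follows from one contraction inequality. A supplementary argument treats the endpoints. Thus the theorem holds under its original hypotheses unless both limits equal $0$ or both equal $2/\mu$. An example shows that the published statement is false for each of these two pairs of limits.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. For $F:C\times C\to\mathbb R$, $A:C\to H$, and $S:C\to C$, write

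$$
\begin{aligned}
\mathrm{EP}(F)&=\{x\in C: F(x,y)\ge0\ \ \forall y\in C\},\\
\mathrm{VI}(C,A)&=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},\\
\mathrm{Fix}(S)&=\{x\in C:Sx=x\}.
\end{aligned}
$$

Given bifunctions $F_1,\dots,F_m$ and nonexpansive mappings $S_1,S_2,\dots$, we consider the problem of approximating a point of

$$
\Omega=\bigcap_{i=1}^\infty \mathrm{Fix}(S_i)\cap \mathrm{VI}(C,A)\cap\bigcap_{k=1}^m \mathrm{EP}(F_k). \tag{1.1}
$$

Equilibrium problems and systems of them are studied in [1, 2].

Building on Moudafi's viscosity method [3], Marino and Xu [4] approximated fixed points of a nonexpansive mapping $S$ by

$$
x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)Sx_n, \tag{1.2}
$$

where $f$ is a contraction and $B$ is strongly positive. S. Takahashi and W. Takahashi [5] combined the viscosity method with an equilibrium problem. Qin et al. [6, 7] added projection steps for a relaxed cocoercive mapping.

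Peng, Wu, and Yao [8] brought these ingredients together in the scheme (3.1) below. There $A$ is relaxed $(u,v)$-cocoercive and $\mu$-Lipschitz, and the step sizes $r_n,s_n$ lie in $[0,L]$, where $L=2(v-u\mu^2)/\mu^2$. Their Theorem 3.1 asserts strong convergence to a point of $\Omega$. The proof establishes boundedness, then $\|x_{n+1}-x_n\|\to0$, then a series of residual estimates. It goes on to identify weak cluster points by maximal monotonicity and Opial's condition.

Saeidi [9] observed that $P_C(I-tA)$ is a contraction for $0<t<L$, so that $\mathrm{VI}(C,A)$ is a single point when $L>0$. Agarwal, Soori, and O'Regan [10] shortened proofs of this type, including those of [6, 7]; see also [11]. They keep the original argument until it yields $\|Ay_n-Ap\|\to0$, and then conclude from $\|Ay_n-Ap\|\ge(v-u\mu^2)\|y_n-p\|$. This is the simplest earlier approach we know. Applied to [8], it retains the proof through formula (3.36) there, including the estimate of $\|x_{n+1}-x_n\|$, and it requires the step sizes to stay away from $0$ and $L$.

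In this paper we apply the contraction property directly to the iterates, as Verma [12] and Noor and Huang [13] did for Mann-type schemes, and treat the viscosity term as a vanishing error. Under the hypotheses of [8], the limits $r=\lim r_n$ and $s=\lim s_n$ exist. If one of them lies in $(0,L)$, the whole proof is the inequality

$$
\|x_{n+1}-q\|\le\theta\|x_n-q\|+O(\alpha_n),\qquad \theta<1,\quad q\in\Omega. \tag{1.3}
$$

This covers every case reached by the earlier arguments. The statement in [8] also allows $r,s\in\{0,L\}$. We prove it there too, except when $(r,s)$ is $(0,0)$ or $(2/\mu,2/\mu)$. For these two pairs we give a counterexample.

## 2. Preliminaries

The projection $P_C$ is nonexpansive, and a point $z\in C$ equals $P_Cx$ exactly when

$$
\langle x-z,y-z\rangle\le0\quad\forall y\in C. \tag{2.1}
$$

Let $u,v,\mu>0$. We assume that $A:C\to H$ is $\mu$-Lipschitz and *relaxed $(u,v)$-cocoercive*, which means that

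$$
\langle Ax-Ay,x-y\rangle\ge-u\|Ax-Ay\|^2+v\|x-y\|^2\quad\forall x,y\in C.
$$

Put

$$
c=v-u\mu^2,\qquad L=\frac{2c}{\mu^2},\qquad G_t=P_C(I-tA)\quad(t\ge0).
$$

The two assumptions on $A$ give

$$
\langle Ax-Ay,x-y\rangle\ge c\|x-y\|^2\quad\forall x,y\in C. \tag{2.2}
$$

Each bifunction $F=F_k$ is assumed to satisfy the following conditions for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex;
- (A5) $F(x,\cdot)$ is lower semicontinuous.

By [1, 2], for every $\beta>0$ and $x\in H$ there is then exactly one $z\in C$, denoted by $T_\beta^Fx$, such that

$$
F(z,y)+\frac1\beta\langle y-z,z-x\rangle\ge0\quad\forall y\in C. \tag{2.3}
$$

This is the only result we quote, and it serves only to define the scheme.

Let $S_i:C\to C$ be nonexpansive and let $0<\xi_i\le\delta<1$ for $i\ge1$. The *$W$-mappings* [14] are defined on $C$ by

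$$
U_{n,n+1}=I,\qquad U_{n,k}=\xi_kS_kU_{n,k+1}+(1-\xi_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}. \tag{2.4}
$$

The scheme of [8] contains $W_nx_n$, although $x_n$ may lie outside $C$. We therefore set $W_nx=W_nP_Cx$ for $x\in H$. This changes nothing whenever the original formula is defined.

The two lemmas below collect standard estimates, which we prove for completeness. In both, $q\in\Omega$ and $F$ is any of $F_1,\dots,F_m$.

**Lemma 2.1.** *The following statements hold.*

1. *For $x\in H$ and $\beta>0$, we have $\|T^F_\beta x-q\|^2\le\|x-q\|^2-\|x-T^F_\beta x\|^2$.*
2. *The mappings $U_{n,k}$ and $W_n$ are nonexpansive and fix $q$.*
3. *For $t\ge0$, we have $G_tq=q$ and*
$$
\|G_tx-G_ty\|^2\le\bigl(1-\mu^2t(L-t)\bigr)\|x-y\|^2\quad\forall x,y\in C.
$$

*Proof.* (1) Let $z=T^F_\beta x$. By (A2), $F(z,q)\le-F(q,z)\le0$. Hence (2.3) with $y=q$ gives $\langle x-z,z-q\rangle\ge0$. Now expand $\|(x-z)+(z-q)\|^2$.

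(2) Both properties are preserved by compositions and convex combinations.

(3) Since $q\in\mathrm{VI}(C,A)$, (2.1) gives $G_tq=q$. By (2.2),

$$
\|G_tx-G_ty\|^2\le\|x-y-t(Ax-Ay)\|^2\le(1-2tc+t^2\mu^2)\|x-y\|^2,
$$

and $2c=\mu^2L$. ∎

The second lemma is needed only for the endpoint values of the step sizes. For (1), (2), and the error bound in (3), compare [5], [14], and [15], respectively.

**Lemma 2.2.** *The following statements hold.*

1. *For $x,x'\in H$ and $\beta,\beta'>0$,*
$$
\|T^F_\beta x-T^F_{\beta'}x'\|\le\|x-x'\|+|1-\beta/\beta'|\,\|x'-T^F_{\beta'}x'\|.
$$
*In particular, $T^F_\beta$ is nonexpansive.*
2. *For $x\in C$,*
$$
\|W_{n+1}x-W_nx\|\le2\delta^{n+1}\|x-q\|,\qquad \|W_nx-q\|^2\le\|x-q\|^2-(1-\delta)\|x-W_nx\|^2.
$$
3. *For $x\in C$ and $t,t'\ge0$,*
$$
\|G_tx-G_{t'}x\|\le|t-t'|\,\|Ax\|,\qquad tc\,\|G_tx-q\|\le(1+t\mu)\|x-G_tx\|.
$$

*Proof.* (1) Let $z=T^F_\beta x$ and $z'=T^F_{\beta'}x'$. Test the inequality (2.3) for each of these points at the other, add, and use (A2). This gives $\langle z-z',\,x-z-(\beta/\beta')(x'-z')\rangle\ge0$, that is,

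$$
\|z-z'\|^2\le\langle z-z',\,x-x'+(1-\beta/\beta')(x'-z')\rangle .
$$

Now apply the Cauchy–Schwarz inequality.

(2) Applying (2.4) repeatedly, we get

$$
\|W_{n+1}x-W_nx\|\le\xi_1\cdots\xi_{n+1}\|S_{n+1}x-x\|\le2\delta^{n+1}\|x-q\|.
$$

Next, $W_nx=\xi_1z+(1-\xi_1)x$, where $z=S_1U_{n,2}x$ satisfies $\|z-q\|\le\|x-q\|$. Therefore

$$
\|W_nx-q\|^2\le\|x-q\|^2-\xi_1(1-\xi_1)\|x-z\|^2.
$$

Since $\xi_1\|x-z\|^2\ge\|x-W_nx\|^2$, the second inequality follows.

(3) The first inequality holds because $P_C$ is nonexpansive. For the second, let $z=G_tx$. By (2.1), $t\langle Ax,z-q\rangle\le\langle x-z,z-q\rangle$. Using (2.2) and $\langle Aq,z-q\rangle\ge0$, we obtain

$$
\begin{aligned}
tc\|z-q\|^2&\le t\langle Az,z-q\rangle\le t\langle Az-Ax,z-q\rangle+\langle x-z,z-q\rangle\\
&\le(1+t\mu)\|x-z\|\,\|z-q\|. \qquad ∎
\end{aligned}
$$

## 3. Strong Convergence Theorem

The following is Theorem 3.1 of [8] with the single additional condition (3.2). Example 3.3 shows that neither exclusion in (3.2) can be dropped.

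**Theorem 3.1.** *Let $A$, $F_1,\dots,F_m$, $S_i$, and $W_n$ be as in Section 2, and suppose that $\Omega\ne\emptyset$. Let $B$ be a bounded linear operator on $H$ with $\langle Bx,x\rangle\ge\tilde\gamma\|x\|^2$ for all $x\in H$, where $\tilde\gamma>0$. Let $f:C\to C$ be a contraction with coefficient $\alpha\in(0,1)$, and let $0<\gamma<\tilde\gamma/\alpha$. Starting from $x_1\in H$, define*

$$
\begin{aligned}
u_n&=T_{\beta_n}^{F_m}\cdots T_{\beta_n}^{F_1}x_n,\\
y_n&=P_C(I-s_nA)u_n,\\
x_{n+1}&=\alpha_n\gamma f(W_nx_n)+(I-\alpha_nB)W_nP_C(I-r_nA)y_n,
\end{aligned}\tag{3.1}
$$

*where*

- (C1) *$\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\sum|\alpha_{n+1}-\alpha_n|<\infty$;*
- (C2) *$r_n,s_n\in[a,b]$ with $0\le a\le b\le L$, $\sum|r_{n+1}-r_n|<\infty$, and $\sum|s_{n+1}-s_n|<\infty$;*
- (C3) *$\beta_n>0$, $\liminf\beta_n>0$, and $\sum|\beta_{n+1}-\beta_n|<\infty$.*

*Suppose that the limits $r=\lim r_n$ and $s=\lim s_n$, which exist by (C2), satisfy*

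$$
(r,s)\ne(0,0),\qquad (r,s)\ne(2/\mu,2/\mu). \tag{3.2}
$$

*Then $\Omega$ consists of one point $q$, and $\{x_n\}$, $\{y_n\}$, and $\{u_n\}$ converge strongly to $q$. In particular, $\langle\gamma f(q)-Bq,p-q\rangle\le0$ for all $p\in\Omega$, and $q=P_\Omega(\gamma f+I-B)(q)$.*

*Proof.* Take any $q\in\Omega$ and put

$$
e_n=\|x_n-q\|,\quad \rho_n=G_{r_n}y_n,\quad w_n=W_n\rho_n,\quad g=\gamma f(q)-Bq,\quad K=\gamma\alpha+\|B\|.
$$

By Lemma 2.1,

$$
\|w_n-q\|\le\|\rho_n-q\|\le\|y_n-q\|\le\|u_n-q\|\le e_n. \tag{3.3}
$$

Since also $\|W_nx_n-q\|\le e_n$, we have

$$
\|x_{n+1}-w_n\|=\alpha_n\|\gamma f(W_nx_n)-Bw_n\|\le\alpha_n(\|g\|+Ke_n). \tag{3.4}
$$

It suffices to prove that $e_n\to0$. Then (3.3) gives $u_n\to q$ and $y_n\to q$. As $q\in\Omega$ was arbitrary, $\Omega=\{q\}$, and the last two assertions are immediate.

**Case 1: $r\in(0,L)$ or $s\in(0,L)$.** By Lemma 2.1(3), there is $\kappa\in(0,1)$ such that, for all large $n$, one of $G_{r_n}$ and $G_{s_n}$ is $\kappa$-Lipschitz. So (3.3) improves to $\|w_n-q\|\le\kappa e_n$. Fix $\theta\in(\kappa,1)$. By (3.4), for all large $n$,

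$$
e_{n+1}\le(\kappa+K\alpha_n)e_n+\|g\|\alpha_n\le\theta e_n+\|g\|\alpha_n. \tag{3.5}
$$

Iterating from any large index $N$ gives

$$
\limsup_{n\to\infty}e_n\le\frac{\|g\|}{1-\theta}\,\sup_{n\ge N}\alpha_n .
$$

Letting $N\to\infty$, we obtain $e_n\to0$.

*This completes the proof whenever $0<a\le b<L$. What follows concerns only the endpoints.*

**Case 2: $r,s\in\{0,L\}$.** By (3.2), $L>0$, and so $c>0$. If $C=\{q\}$, then $x_{n+1}=q+\alpha_ng\to q$. Otherwise (2.2) gives $c\le\mu$, that is, $L\le2/\mu$. By (3.2), either exactly one of $r,s$ is zero, or $r=s=L<2/\mu$. In both situations,

$$
r+s>\mu rs. \tag{3.6}
$$

*Step 1: $\{x_n\}$ is bounded and $\|x_{n+1}-x_n\|\to0$.* Write (3.1) as $x_{n+1}=\Phi_nx_n$, where $\Phi_n:H\to H$. Choose $\lambda\in(\gamma\alpha,\tilde\gamma)$ and put $\tau=\lambda-\gamma\alpha>0$. For large $n$, we have $\lambda\alpha_n<1$ and

$$
\|I-\alpha_nB\|^2\le1-2\tilde\gamma\alpha_n+\|B\|^2\alpha_n^2\le(1-\lambda\alpha_n)^2.
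$$

The mappings $T^{F_k}_{\beta_n}$, $G_{s_n}$, $G_{r_n}$, and $W_n$ are nonexpansive and fix $q$. Hence, for large $n$, $\Phi_n$ is $(1-\tau\alpha_n)$-Lipschitz and $\Phi_nq=q+\alpha_ng$. It follows that

$$
e_{n+1}\le(1-\tau\alpha_n)e_n+\alpha_n\|g\|\le\max\{e_n,\|g\|/\tau\}.
$$

Thus $\{x_n\}$ lies in a closed ball $D$ centered at $q$.

The nonexpansive mappings just listed send points of $D$ in their domains into $D\cap C$, where $A$, $B$, and $f$ are bounded. Also $\inf\beta_n>0$. Change the parameters and factors of $\Phi_n$ into those of $\Phi_{n+1}$ one at a time, using Lemma 2.2(1) and the first inequalities in Lemma 2.2(2) and (3). This gives a constant $M$ such that $\varepsilon_n=\|\Phi_{n+1}x_n-\Phi_nx_n\|$ satisfies

$$
\varepsilon_n\le M\bigl(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|+|r_{n+1}-r_n|+|s_{n+1}-s_n|+\delta^{n+1}\bigr).
$$

Hence $\sum\varepsilon_n<\infty$, and for large $n$,

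$$
\|x_{n+2}-x_{n+1}\|\le(1-\tau\alpha_{n+1})\|x_{n+1}-x_n\|+\varepsilon_n.
$$

Since $\sum\alpha_n=\infty$, iterating from a large index $N$ gives $\limsup\|x_{n+1}-x_n\|\le\sum_{n\ge N}\varepsilon_n$. Now let $N\to\infty$.

*Step 2: $\|x_n-u_n\|\to0$ and $\|u_n-\rho_n\|\to0$.* Step 1 and (3.4) give $\|w_n-x_n\|\to0$. Put $z_n^0=x_n$ and $z_n^k=T^{F_k}_{\beta_n}z_n^{k-1}$, so that $z_n^m=u_n$. By Lemma 2.1(1), Lemma 2.2(2), and (3.3),

$$
\sum_{k=1}^m\|z_n^k-z_n^{k-1}\|^2+(1-\delta)\|w_n-\rho_n\|^2\le\|x_n-q\|^2-\|w_n-q\|^2\longrightarrow0.
$$

So $u_n-x_n\to0$ and $\rho_n-w_n\to0$, and both claims follow.

*Step 3: $e_n\to0$.* By (2.1), $\|x-G_tx\|^2\le t\langle Ax,x-G_tx\rangle$ for $x\in C$. Apply this with $(t,x)=(s_n,u_n)$ and with $(t,x)=(r_n,y_n)$. Put $h_n=u_n-y_n$. Step 2 gives $y_n-\rho_n=-h_n+o(1)$, and all the sequences are bounded. Therefore

$$
\|h_n\|^2\le s\langle Au_n,h_n\rangle+o(1),\qquad \|h_n\|^2\le-r\langle Ay_n,h_n\rangle+o(1).
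$$

Multiplying these by $r$ and $s$, respectively, and adding, we get

$$
(r+s)\|h_n\|^2\le rs\langle Au_n-Ay_n,h_n\rangle+o(1)\le\mu rs\|h_n\|^2+o(1).
$$

By (3.6), $h_n\to0$. Thus the distances between $x_n$, $u_n$, $y_n$, and $\rho_n$ all tend to zero. The second inequality of Lemma 2.2(3) now gives $y_n\to q$ if $s>0$, and $\rho_n\to q$ if $r>0$. In either case, $e_n\to0$. ∎

Case 1 uses few of the conditions on the parameters, and it also gives a rate.

**Corollary 3.2.** *In Theorem 3.1, replace (C1)–(C3) and (3.2) by the assumptions that $\beta_n>0$, $\alpha_n\in[0,1]$, $\alpha_n\to0$, $r_n,s_n\in[0,L]$, and*

$$
\liminf_{n\to\infty}\,[\,r_n(L-r_n)+s_n(L-s_n)\,]>0. \tag{3.7}
$$

*Then the same conclusions hold. Moreover, there are $\theta\in(0,1)$ and $N$ such that, for $n\ge N$,*

$$
\|x_n-q\|\le\theta^{\,n-N}\|x_N-q\|+\|\gamma f(q)-Bq\|\sum_{j=N}^{n-1}\theta^{\,n-1-j}\alpha_j .
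$$

*Proof.* By (3.7) and Lemma 2.1(3), there is $\kappa\in(0,1)$ such that, for each large $n$, one of $G_{r_n}$ and $G_{s_n}$ is $\kappa$-Lipschitz. The argument of Case 1 applies unchanged, and iterating (3.5) gives the bound. ∎

**Example 3.3.** Let $H=C=\mathbb R$ and $Ax=\mu x$. This mapping is $\mu$-Lipschitz, and it is relaxed $(u,v)$-cocoercive whenever $0\le c\le\mu$. Take

$$
F_k=0,\quad S_i=B=I,\quad f\equiv1,\quad \gamma=\tilde\gamma=\beta_n=1,\quad \alpha=\xi_i=\delta=\tfrac12,\quad \alpha_n=\tfrac1n.
$$

Then $\Omega=\{0\}$. Let $r_n=s_n=t$, where either $t=0$, or $c=\mu$ and $t=L=2/\mu$. The second choice is available, for instance, when $u=\mu=1$ and $v=2$. All hypotheses of [8, Theorem 3.1] hold, and (3.1) becomes

$$
x_{n+1}=\alpha_n+(1-\alpha_n)(1-t\mu)^2x_n=\alpha_n+(1-\alpha_n)x_n.
$$

Starting from $x_1=1$, we get $x_n=1\notin\Omega$ for every $n$. So the published statement fails for each of the two pairs excluded in (3.2).

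**Remark 3.4.** (i) The passage from (3.35) to (3.36) in [8] requires $2av/\mu^2-2bu-b^2>0$. This forces $a>0$, and it forces $b<L$ because the expression is at most $b(L-b)$. The original proof, and its shortening by the method of [10], therefore apply only within Case 1. There, Lemma 2.1 and (3.3)–(3.5) replace the entire argument.

(ii) Case 2 is longer than Case 1 and uses familiar ideas. Step 1 is the bounded-variation argument of Wittmann [16] and Xu [17]. Step 2 is the argument for strongly nonexpansive mappings of Bruck and Reich [18]. Versions of both occur in [8]. Step 3 separates the valid endpoint cases from the false ones. Neither case uses weak convergence, Opial's condition, maximal monotonicity, or the limit mapping $\lim W_n$.

(iii) The proof relies on the strong monotonicity (2.2) implied by the hypotheses, whose significance was pointed out in [9]. We make no claim for mappings that are only monotone or cocoercive.

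## References

[1] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[2] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[3] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[4] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 318, pp. 43–52, 2006.

[5] S. Takahashi and W. Takahashi, "Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 331, pp. 506–515, 2007.

[6] X. Qin, M. Shang, and Y. Su, "Strong convergence of a general iterative algorithm for equilibrium problems and variational inequality problems," *Mathematical and Computer Modelling*, vol. 48, pp. 1033–1046, 2008.

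[7] X. Qin, M. Shang, and H. Zhou, "Strong convergence of a general iterative method for variational inequality problems and fixed point problems in Hilbert spaces," *Applied Mathematics and Computation*, vol. 200, pp. 242–253, 2008.

[8] J.-W. Peng, S.-Y. Wu, and J.-C. Yao, "A new iterative method for finding common solutions of a system of equilibrium problems, fixed-point problems, and variational inequalities," *Abstract and Applied Analysis*, vol. 2010, Article ID 428293, 27 pages, 2010.

[9] S. Saeidi, "Comments on relaxed $(\gamma,r)$-cocoercive mappings," *International Journal of Nonlinear Analysis and Applications*, vol. 1, no. 1, pp. 54–57, 2010; arXiv:0909.4291.

[10] R. P. Agarwal, E. Soori, and D. O'Regan, "A simple proof for the algorithms of relaxed $(u,v)$-cocoercive mappings and $\alpha$-inverse strongly monotone mappings," *International Journal of Nonlinear Analysis and Applications*, vol. 12, no. 2, pp. 327–333, 2021; arXiv:1802.02726.

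[11] E. Soori, D. O'Regan, and R. P. Agarwal, "A simple proof for Imnang's algorithms," *Journal of Inequalities and Applications*, vol. 2022, article 165, 2022; arXiv:1907.08648.

[12] R. U. Verma, "General convergence analysis for two-step projection methods and applications to variational problems," *Applied Mathematics Letters*, vol. 18, pp. 1286–1292, 2005.

[13] M. A. Noor and Z. Huang, "Three-step methods for nonexpansive mappings and variational inequalities," *Applied Mathematics and Computation*, vol. 187, pp. 680–685, 2007.

[14] K. Shimoji and W. Takahashi, "Strong convergence to common fixed points of infinite nonexpansive mappings and applications," *Taiwanese Journal of Mathematics*, vol. 5, pp. 387–404, 2001.

[15] J.-S. Pang, "A posteriori error bounds for the linearly-constrained variational inequality problem," *Mathematics of Operations Research*, vol. 12, pp. 474–484, 1987.

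[16] R. Wittmann, "Approximation of fixed points of nonexpansive mappings," *Archiv der Mathematik*, vol. 58, pp. 486–491, 1992.

[17] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[18] R. E. Bruck and S. Reich, "Nonexpansive projections and resolvents of accretive operators in Banach spaces," *Houston Journal of Mathematics*, vol. 3, pp. 459–470, 1977.
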